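# The Price of Unknown Non-stationarity for Policy Optimization in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in episodic adversarial MDPs with full-information rewards, and ask whether policy optimization loses anything by not knowing the path length $P_T$ of the compared policies. In ordinary online learning it would lose only logarithmic factors. Let $H$ be the horizon and $K$ the number of episodes. We consider all *downstream-dependent* learners, whose stochastic policy at stage $h$ is a deterministic function of past rewards at stages $h,\dots,H$. With $P_T$ known, such a learner can achieve $\widetilde{\mathcal O}(\sqrt{H^3K(1+P_T)})$. We prove that this rate cannot hold for all $P_T$ at once: even with known transitions, a static regret guarantee of $R$ forces dynamic regret
$$\Omega\big(\min\{H^3KP_T/R,\;H^2\sqrt{KP_T}\}\big).$$
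For each $R$, we give one per-state algorithm that attains this trade-off at every $P_T$, up to logarithms. The price of not knowing $P_T$ is therefore $\widetilde\Theta(\sqrt H)$. It disappears if the stages share a random coin and the first stage may send $\mathcal O(\log^2K)$ messages over the whole run. Both upper bounds extend to linear mixture MDPs with unknown transitions and do not depend on the number of states.

## 1 Introduction

Policy optimization is a standard way to learn in a Markov Decision Process (MDP) with adversarial rewards [2, 3, 4]. It evaluates the current policy by backward induction and then updates the action distribution at each state. It never asks how often a state is visited, which is why it scales to the large state spaces of linear mixture MDPs.

In a changing environment, performance is measured by the *dynamic regret*
$$\text{D-Regret}(K)=\sum_{k=1}^K V^{\pi^c_k}_{k,1}(s_1)-\sum_{k=1}^K V^{\pi_k}_{k,1}(s_1), \tag{1}$$
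where $\pi^c_1,\dots,\pi^c_K$ are arbitrary compared policies. Bounds are expressed through their path length
$$P_T=\sum_{k=2}^K\sum_{h=1}^H\|\pi^c_{k,h}-\pi^c_{k-1,h}\|_{1,\infty}. \tag{2}$$
Static regret is the case $P_T=0$.

Li, Zhao and Zhou [1] run exponential weights with fixed share at every state. Apart from the cost of estimating transitions, they obtain $\widetilde{\mathcal O}(H^2\sqrt{K(1+P_T)})$ when $P_T\le K$ is known. For unknown $P_T$ they place an ensemble of step sizes at every state, and their bound acquires a term $HS_T$, where $S_T$ counts the switches of the best base-learner. They argue that the difficulty is specific to MDPs. Their later work [8] makes the same point and turns to global optimization over occupancy measures. These arguments identify an obstacle in an analysis, but they do not give a lower bound. This suggests a question that, to our knowledge, has not been studied:

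*Is there a guarantee that policy optimization can achieve for each value of $P_T$ separately, but provably cannot achieve for all values together?*

This work shows that there is, and determines the whole trade-off. For a static regret budget $R$, let
$$\Psi_R(P)=R+\min\Big\{\frac{H^3K(1+P)}{R},\;H^2\sqrt{K(1+P)}\Big\}. \tag{3}$$
We give a per-state algorithm with dynamic regret $\widetilde{\mathcal O}(\Psi_R(P_T))$ for all $P_T$ (Theorem 1). Our main result is the converse: in the parameter range of Theorem 2, every downstream-dependent learner with worst-case static regret $R$ suffers $\Omega(\Psi_R(P_T))$. We make four remarks.

1. **Adaptation has a polynomial price.** Tuning $R$ to $P_T$ gives $\widetilde{\mathcal O}(\sqrt{H^3K(1+P_T)})$, which we call the *tuned rate*. Covering all $P_T\le\bar P$ with one learner costs an extra factor $\widetilde\Theta(\min\{\bar P^{1/4},\sqrt H\})$ (Corollary 1).
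2. **Both guarantees of [1] improve.** With known $P_T$, the factor $H^2$ becomes $H^{3/2}$. With unknown $P_T$, the term $HS_T$ disappears, and no per-state or per-stage ensemble can improve the remaining $H^2$ uniformly in $P_T$.
3. **Global methods can be better by a factor $H$.** The hard MDP has polynomially many states, so the occupancy-measure method of [7] achieves $\widetilde{\mathcal O}(H\sqrt{K(1+P_T)})$ on it without knowing $P_T$.
4. **Little coordination is needed to remove the price.** A shared coin and $\mathcal O(\log^2K)$ messages restore the tuned rate for every $P_T$ (Theorem 3).

There are two main technical difficulties.

- The lower bound must make local errors add up over $\Omega(H)$ stages, although a tuned learner can prevent this. We show that low static regret forces each stage to accept a noisy gamble that is good on average. One stage earlier, out of its sight, the adversary pays an exact compensation for the resulting gain or loss. The learner nets zero, while a compared policy collects the compensation and declines the gamble, stage after stage.
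- The upper bound must attain both branches of (3) with one policy. We use a single risk-averse notion of advantage, determined by $R$, and learn from it at many step sizes at once.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\pi_h-\pi'_h\|_{1,\infty}=\max_s\|\pi_h(\cdot|s)-\pi'_h(\cdot|s)\|_1$. The symbol $\mathbb E_\pi$ denotes expectation over a trajectory $(s_h,a_h)_{h\le H}$ of $\pi$. The notation $\widetilde{\mathcal O}$ hides logarithms. In our own bounds these never involve the number of states.

## 2 Related Work

**Horizon dependence of policy optimization.** The classical static bound is $\widetilde{\mathcal O}(H^2\sqrt K)$ [2, 3]. Schlisselberg, Cohen and Mansour [9] recently obtained $\widetilde{\mathcal O}(\sqrt{H^3K})$ with a variance bonus, which is optimal for large state spaces [9, 11]. Li and Tsuchiya [10] improve the horizon dependence under bandit feedback through regularized $Q$-functions. The term "downstream-dependent" comes from [9], where the property enables a reduction from unknown to known transitions. These papers treat static regret.

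**Dynamic regret in MDPs.** The policy optimization methods of [5, 6] are tuned with $P_T$, as is the first algorithm of [1]. The methods of [7, 8, 12] need no such input, because they aggregate whole occupancy measures according to their total reward. For linear mixture MDPs, the bound of [8] implies $\widetilde{\mathcal O}(d\sqrt{H^3K}+H\sqrt{K(1+P_T)})$. It hides a logarithm of the number of states and requires optimization over all states. Our lower bound shows that downstream-dependent learners cannot match it.

**The price of adaptation.** With full information, experts and convex optimization algorithms adapt to unknown non-stationarity at logarithmic cost [13, 14, 15]. Polynomial prices and product-form frontiers are familiar under bandit feedback [16, 17], where they come from exploration. Here every reward is observed, and the price comes from the direction in which information travels.

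**Algorithmic tools.** Our local rule combines Prod [18], the step-size mixture of iProd [19], and fixed share [20]. Its analysis uses unnormalized comparators as in [21, 14]. The doubling of weights in Section 5 is adapted from the phased aggression algorithm of Even-Dar et al. [22]. Transition estimation is taken unchanged from [23, 4, 1].

## 3 Problem Setup

An episodic MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A$, and transition kernels $\mathbb P_1,\dots,\mathbb P_H$. In episode $k$ the learner chooses a stochastic policy $\pi_k$, and the environment simultaneously chooses rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. The learner executes $\pi_k$ and then observes all of $r_k$. We write $V^\pi_{k,h}$ and $Q^\pi_{k,h}$ for the value functions of $\pi$ under $r_k$.

The initial state $s_1$ is fixed. Some such restriction is needed for bounds free of $|\mathcal S|$, since a new initial state in every episode forces linear regret.

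**Linear mixture MDPs.** Here $\mathbb P_h(s'|s,a)=\phi(s'|s,a)^\top\theta^*_h$, where $\phi$ is a known map into $\mathbb R^d$ and $\|\theta_h^*\|_2\le B$. As usual, $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$. Every known MDP is such a model with $d=1$. Our lower bound uses only known MDPs.

**Definition 1 (Downstream dependence).** Fix a known MDP and $K$. A learner is *downstream-dependent* if there are maps $f_{k,h}$ such that
$$\pi_{k,h}=f_{k,h}\big((r_{k',h'})_{k'<k,\;h'\ge h}\big).$$

The maps are arbitrary. They may depend on the entire transition structure, and they see the rewards of all states at stages $h,\dots,H$. By backward induction, the class contains every deterministic rule that computes $\pi_{k,h}$ from past action values at stages $h$ and later. With exact evaluation, this includes the algorithms of [2, 3, 9] and both algorithms of [1]. It also includes any deterministic meta-algorithm that selects step sizes from action values, per state or per stage.

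**Regret profile.** For a learner on a given MDP, $\mathcal R(P)$ denotes the supremum of (1) over all reward sequences and all compared policies with $P_T\le P$. Thus $\mathcal R(0)$ is the worst-case static regret.

## 4 Optimal Trade-off with Downstream Information

Sections 4.1 and 4.2 describe the two phases of the algorithm. Section 4.3 gives its guarantee and the matching lower bound. Proofs are in Appendix A.

### 4.1 Policy Improvement with Relative Advantages

We call $(Q_k,V_k)$ an *optimistic evaluation* of $\pi_k$ if $V_{k,H+1}=0$ and, for every $h$,
$$r_{k,h}+\mathbb P_hV_{k,h+1}\le Q_{k,h}\le H-h+1,\qquad V_{k,h}(s)=\langle\pi_{k,h}(\cdot|s),Q_{k,h}(s,\cdot)\rangle. \tag{4}$$
With known transitions we use the exact values, which satisfy (4).

Given $0<\eta\le1/(2H)$, define the step size pool $\Lambda=\{\eta,2\eta,4\eta,\dots\}\cap(0,1/(2H)]$. Set $N=|\Lambda|$, $\gamma=1/(K+1)$ and $\kappa=1+\log(NA/\gamma)$.

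---
**Algorithm 1** Relative-Prod

**Input:** $\eta$. For each $(h,s)$, let $w_{1,h}(\cdot,\cdot|s)$ be uniform on $\Lambda\times\mathcal A$.

For $k=1,\dots,K$:

1. Execute the policy $\pi_{k,h}(a|s)\propto\sum_{\lambda\in\Lambda}\lambda\,w_{k,h}(\lambda,a|s)$.
2. Observe $r_k$ and compute an optimistic evaluation $(Q_k,V_k)$.
3. Form the *relative advantage*
$$g_{k,h}(s,a)=\frac{Q_{k,h}(s,a)-V_{k,h}(s)}{1+\eta V_{k,h}(s)}.$$
4. Update
$$w_{k+1,h}(\lambda,a|s)=(1-\gamma)\,w_{k,h}(\lambda,a|s)\big(1+\lambda g_{k,h}(s,a)\big)+\frac{\gamma}{NA}.$$

---

We have $|\lambda g_{k,h}|\le1/2$, and Step 1 ensures $\sum_{\lambda,a}\lambda\, w_{k,h}(\lambda,a|s)\,g_{k,h}(s,a)=0$. The weights therefore remain probability distributions. The first lemma controls every step size at once, under the changing state distributions of the compared policies.

**Lemma 1.** *For every interval $I\subseteq[K]$, every $\lambda\in\Lambda$ and all compared policies,*
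$$\sum_{k\in I}\sum_{h=1}^H\mathbb E_{\pi^c_k}\log\big(1+\lambda g_{k,h}(s_h,a_h)\big)\le\kappa H(1+P_T).$$

Linearizing this inequality stage by stage costs $\lambda H^3$ per episode. For $\lambda=\eta$ we can do better. The denominator in Step 3 gives $1+\eta g=(1+\eta Q)/(1+\eta V)$, so the logarithms telescope along a trajectory and need to be linearized only once.

**Lemma 2.** *Under (4), every policy $\pi$ satisfies*
$$V^\pi_{k,1}(s_1)-V_{k,1}(s_1)\le\eta H^2+\frac1\eta\sum_{h=1}^H\mathbb E_\pi\log\big(1+\eta g_{k,h}(s_h,a_h)\big).$$

### 4.2 Policy Evaluation with Unknown Transitions

For linear mixture MDPs we use the weighted regression of [1, Algorithm 1, lines 9–20], with regularization $1/B^2$. It builds confidence sets for $\theta_h^*$ from the episodes before $k$. From these sets and $r_k$, it evaluates any policy by a clipped optimistic backward recursion. Its analysis does not use the rule that generates the policies.

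**Lemma 3** ([1, Theorem 2 and Lemmas 8–12], building on [23, 4]). *Suppose each $\pi_k$ is chosen before episode $k$, and the regression is updated with the evaluation $V_k$ of the executed policy. With probability at least $1-\delta$, all evaluations satisfy (4), and*
$$\sum_{k=1}^K\big(V_{k,1}(s_1)-V^{\pi_k}_{k,1}(s_1)\big)\le\mathrm{Est}:=\widetilde{\mathcal O}\big(\sqrt{d^2H^3K+dH^4K}+d^{5/2}H^{5/2}+d^2H^3\big).$$

### 4.3 Matching Upper and Lower Bounds

**Theorem 1.** *Let $0<R\le HK/2$ and $\eta=R/(H^2K)$. With known transitions, Algorithm 1 is downstream-dependent and satisfies, for all compared policies simultaneously,*
$$\text{D-Regret}(K)\le R+\min\Big\{\frac{\kappa H^3K(1+P_T)}{R},\;3H^2\sqrt{\kappa K(1+P_T)}\Big\}.$$
*In a linear mixture MDP with unknown transitions, the bound holds with probability at least $1-\delta$ after adding $\mathrm{Est}$.*

**Remark 1 (known path length).** The choice $R=\sqrt{H^3K(1+P_T)}$ gives the tuned rate. If this value exceeds $HK/2$, the tuned rate holds trivially.

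**Remark 2 (unknown path length).** The choice $R=\sqrt{H^3K}$ needs no knowledge of $P_T$. It gives static regret $\widetilde{\mathcal O}(\sqrt{H^3K})$ together with dynamic regret $\widetilde{\mathcal O}(H^2\sqrt{K(1+P_T)})$, with no switching number.

Our main result shows that the gap between these two remarks is unavoidable.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $H\ge12$ and $4\le P\le\min\{K/H^2,2^{H/4}\}$. There is a known MDP with deterministic transitions, two actions and at most $HP$ states on which, for every $0<R\le K/72$, every downstream-dependent learner with $\mathcal R(0)\le R$ has*
$$\mathcal R(P)\ge c_0\min\Big\{\frac{H^3KP}{R},\;H^2\sqrt{KP}\Big\}.$$

Take the worst case over MDPs. We always have $\mathcal R(P)\ge\mathcal R(0)$, and static regret below order $\sqrt{H^3K}$ is impossible [9, 11]. In the range of Theorem 2, the curves $\Psi_R$ with $R\ge\sqrt{H^3K}$ therefore describe the optimal regret profiles up to logarithms. Writing $P_R=R^2/(H^3K)$, each has three regimes.

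- **Small $P_T$:** for $P_T\le P_R$, the regret is of order $R$.
- **Moderate $P_T$:** for $P_R\le P_T\le HP_R$, it grows linearly in $P_T$, and the product of static and dynamic regret is of order $H^3KP_T$. A single step size is already optimal here.
- **Large $P_T$:** for $P_T\ge HP_R$, it is of order $H^2\sqrt{KP_T}$, a factor $\sqrt H$ above the tuned rate.

**Corollary 1.** *Let $H\ge64$, $K\ge72^2H^4$ and $\bar P\ge4$. Let $\rho^*$ be the infimum of all $\rho$ such that every known two-action MDP admits a downstream-dependent learner with*
$$\mathcal R(P)\le\rho\sqrt{H^3K(1+P)}\quad\text{for all }P\in[0,\bar P].$$
*Then $\rho^*=\widetilde\Theta(\min\{\bar P^{1/4},\sqrt H\})$, and the lower bound has no logarithmic loss.*

**Remark 3 (looking a few stages back).** Suppose stage $h$ also sees the past rewards of the preceding $\tau$ stages, with $\tau+2\le H/4$. Theorem 2 then holds with $c_0$ replaced by $2c_0/(\tau+2)$; see the end of Appendix A.4. A deterministic learner that attains the tuned rate for all $P_T$ must therefore look back $\widetilde\Omega(\sqrt H)$ stages.

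**Remark 4 (randomization).** Theorem 2 also holds for expected regret if each $f_{k,h}$ has access to a seed $\omega_h$, with $\omega_1,\dots,\omega_H$ independent. The value is multilinear in $(\pi_{k,1},\dots,\pi_{k,H})$, so each map can be replaced by its mean. The theorem does not cover a seed shared between stages.

## 5 Recovering the Tuned Rate with Upstream Messages

We now show that very little information from earlier stages is enough to escape Theorem 2. Assume $K\ge4H$. Let $\eta_i=2^i/\sqrt{HK}$ for $i=0,\dots,M$, where $M$ is the largest index with $\eta_M\le1/(2H)$. Base-learner $i$ is a copy of Algorithm 1 with parameter $\eta_i$. It evaluates *its own* policy in every episode, whether or not that policy is executed. Let $v^i_k$ be its value estimate at $s_1$.

The meta-algorithm forms the nested mixtures
$$m^0_k=v^0_k,\qquad m^i_k=(1-\alpha^i_k)\,m^{i-1}_k+\alpha^i_k\,v^i_k\quad(i\in[M]). \tag{5}$$
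Set $J=\lceil\log_2K\rceil$ and $U_i=2\eta_iH^2K$. The weight $\alpha^i$ starts at $2^{-J}$. While it is below $1$, it is doubled after any episode in which the sum of $v^i_k-m^{i-1}_k$ since the last doubling (or the start) reaches $U_i$. In episode $k$, one base-learner is drawn according to its coefficient in $m^M_k$ and followed for the whole episode.

**Theorem 3.** *This algorithm changes its weights at most $MJ=\mathcal O(\log^2K)$ times. With known transitions and probability at least $1-\delta$, it satisfies*
$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\big(\sqrt{H^3K(1+P_T)}\big)$$
*for all compared policies simultaneously. In a linear mixture MDP, let the base-learners share their confidence sets. The bound then holds with probability at least $1-2\delta$ after adding $\mathrm{Est}$.*

With known transitions, every base-learner is downstream-dependent. Stage $h$ needs only two further inputs: a common random number in each episode, and a message from the first stage whenever a weight doubles.

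## 6 Conclusion and Future Work

We determined the optimal trade-off between static and dynamic regret for downstream-dependent learners. The difficulty that [1] encountered with unknown $P_T$ is real, and its size is a factor $\widetilde\Theta(\sqrt H)$. It does not require a dependence on the switching number of base-learners.

Two questions remain open. We do not know whether a shared coin alone, without messages, removes the price. We also do not know whether a look-back of about $\sqrt H$ stages is sufficient as well as necessary.

## A Proofs

### A.1 Proof of Lemma 1

Fix $h$ and $\lambda$, and put $\ell_k(s,a)=-\log w_{k,h}(\lambda,a|s)$. The weights lie in $[\gamma/(NA),1]$, so $0\le\ell_k\le\kappa-1$. Step 4 gives
$$\log(1+\lambda g_{k,h})\le\ell_k-\ell_{k+1}+\log\frac1{1-\gamma}\le\ell_k-\ell_{k+1}+\frac1K.$$
Let $\nu_k$ be the law of $(s_h,a_h)$ under $\pi^c_k$, and let $I=[k_1,k_2]$. Summation by parts and $\ell_{k_2+1}\ge0$ yield
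$$\sum_{k\in I}\langle\nu_k,\ell_k-\ell_{k+1}\rangle\le\langle\nu_{k_1},\ell_{k_1}\rangle+\sum_{k=k_1+1}^{k_2}\langle\nu_k-\nu_{k-1},\ell_k\rangle\le(\kappa-1)(1+P_T),$$
where the last step uses Lemma 6. Stage $h$ thus contributes at most $\kappa(1+P_T)$. Summing over $h$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $u(x)=\eta^{-1}\log(1+\eta x)$. This function is increasing and concave, with $u(0)=0$, $u(x)\le x$, and $u'\ge1/(1+\eta H)$ on $[0,H]$. By (4) and Jensen's inequality, with $s'\sim\mathbb P_h(\cdot|s,a)$,
$$u(Q_{k,h}(s,a))\ge\mathbb E\,u\big(r_{k,h}(s,a)+V_{k,h+1}(s')\big)\ge\frac{r_{k,h}(s,a)}{1+\eta H}+\mathbb E\,u(V_{k,h+1}(s')).$$
Since $\eta^{-1}\log(1+\eta g_{k,h})=u(Q_{k,h})-u(V_{k,h})$, telescoping along a trajectory of $\pi$ gives
$$\frac1\eta\sum_{h=1}^H\mathbb E_\pi\log(1+\eta g_{k,h})\ge\frac{V^\pi_{k,1}(s_1)}{1+\eta H}-u(V_{k,1}(s_1))\ge V^\pi_{k,1}(s_1)-\eta H^2-V_{k,1}(s_1).\qquad∎$$

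### A.3 Proof of Theorem 1

Write $\Gamma=\kappa H(1+P_T)$ and $D_I=\sum_{k\in I}\big(V^{\pi^c_k}_{k,1}(s_1)-V_{k,1}(s_1)\big)$. Lemma 2 and Lemma 1 with $\lambda=\eta$ give, for every interval $I$,
$$D_I\le\eta H^2K+\Gamma/\eta. \tag{6}$$
This is the first branch of the minimum.

For any $\lambda\in\Lambda$, we use $\log(1+x)\le x$, and $x-x^2\le\log(1+x)$ for $|x|\le1/2$, to get
$$\eta^{-1}\log(1+\eta g_{k,h})\le g_{k,h}\le\lambda^{-1}\log(1+\lambda g_{k,h})+\lambda H^2.$$
The same two lemmas then give
$$D_{[K]}\le R+\Gamma/\lambda+\lambda H^3K. \tag{7}$$
Let $\lambda^*=\sqrt{\Gamma/(H^3K)}$ and $G=\sqrt{\Gamma H^3K}=H^2\sqrt{\kappa K(1+P_T)}$.

**Case 1: $\lambda^*\le\eta$.** By (6), $D_{[K]}\le R+G$.

**Case 2: $\eta<\lambda^*\le1/(2H)$.** Some $\lambda\in\Lambda$ lies in $(\lambda^*/2,\lambda^*]$, and (7) gives $D_{[K]}\le R+3G$.

**Case 3: $\lambda^*>1/(2H)$.** Here $3G=3\lambda^*H^3K\ge HK\ge D_{[K]}$.

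With exact evaluation, $D_{[K]}$ is the dynamic regret. Backward induction on $h$ shows that $\pi_{k,h}$ and $Q_{k,h}$ involve only rewards at stages $h$ and later, so the learner is downstream-dependent. With unknown transitions, Lemma 3 supplies (4) and the additional term $\mathrm{Est}$. ∎

### A.4 Proof of Theorem 2

We work with *centered* rewards $r-\frac12\in[-\frac12,\frac12]$, which leaves all regrets unchanged. Every centered reward that is not specified is zero.

**The MDP.** Let $q=2^b$ be the largest power of two with $2q+2\le P$. Set $n=\lfloor H/8\rfloor$ and $W=\lfloor H/2\rfloor$. Then
$$q\ge P/8,\qquad b+1\le H/4,\qquad n\ge H/16,\qquad W\ge H/3.$$

At $s_1$, the action *rest* leads to an absorbing sink. The action *play* leads to a binary tree of depth $b$, in which the actions spell an address $z\in\{0,1\}^b$. The leaf with address $z$ is the first state $o_{z,1}$ of a *ladder* with $n$ levels. Level $j$ of ladder $z$ has three states.

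- The *selector* $o_{z,j}$ is at stage $b+2j$. Its action *enter* leads to the gate, and *skip* leads to the bypass.
- The *gate* is at stage $h_j=b+2j+1$. Its action *pass* leads to $o_{z,j+1}$, and *exit* leads to an absorbing state $x_j$ shared by all ladders.
- The *bypass* is also at stage $h_j$. Both of its actions lead to $o_{z,j+1}$.

Here $o_{z,n+1}$ is the sink. There are $q+1+3nq+n\le HP$ states, and $h_n\le H-W$.

**The rewards.** Fix a downstream-dependent learner with $\mathcal R(0)\le R$, and set
$$\epsilon=\max\Big\{\frac{24R}{HK},\ \frac1{36}\sqrt{\frac PK}\Big\},\qquad L=\Big\lfloor\frac1{(36\epsilon)^2}\Big\rfloor,\qquad m=q\Big\lfloor\frac K{qL}\Big\rfloor,\qquad K'=mL.$$
The assumptions give $\epsilon\le1/(3H)\le1/36$, and hence $1\le L\le K/P$ and $K/2\le K'\le K$. Consequently,
$$3W\epsilon\le\tfrac12,\qquad 6\epsilon\sqrt L\le\tfrac16,\qquad R\le\tfrac14W\epsilon K'. \tag{8}$$

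Split the first $K'$ episodes into $m$ blocks of length $L$. For each block and each level $j$, draw an independent bias uniformly from $\{3\epsilon,-\epsilon\}$. Write $\mu_{k,j}$ for the bias in the block containing $k$. Given the biases, draw independent variables $y_{k,j}\sim\mathrm{Bernoulli}(\frac12+\mu_{k,j})$.

Let $p_{k,z,j}$ be the probability that $\pi_k$ assigns to *exit* at gate $(z,j)$. The centered rewards in an episode $k\le K'$ are:

- $y_{k,j}-\frac12$ for both actions at $x_j$, in each of the last $W$ stages;
- the *compensation* $-W\mu_{k,j}\,p_{k,z,j}$ for *enter* at $o_{z,j}$.

Since $p_{k,z,j}$ depends only on earlier episodes, this defines a reward sequence $r$ recursively. It is admissible by (8). Let $\mathcal F_k$ be generated by all biases and all $y_{k',j}$ with $k'<k$. Both $\pi_k$ and the compensations of episode $k$ are $\mathcal F_k$-measurable.

**Lemma 4.** *Given $\mathcal F_k$, the expected centered value of $\pi_k$ is $W\mu_{k,j}p_{k,z,j}$ at gate $(z,j)$. It is zero at every selector, at every bypass, and at $s_1$.*

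*Proof.* We use backward induction on $j$, starting from the sink. Suppose the expected value at $o_{z,j+1}$ is zero. Then it is zero at the bypass of level $j$. Exiting has expected value $W\mu_{k,j}$, which gives the formula for the gate. The compensation cancels this amount, so both actions at $o_{z,j}$ have expected value zero. The value at $s_1$ is an $\mathcal F_k$-measurable mixture of the values at the sink and the first selectors. ∎

The next lemma is the only place where we use downstream dependence and the static guarantee. It says that a gate must often exit even when its bias is negative.

**Lemma 5.** *For every gate $(z,j)$,*
$$\sum_{k\le K'}\mathbb E\big[p_{k,z,j}\mid\mu_{k,j}=-\epsilon\big]\ge K'/2.$$

*Proof.* Call the *route* the path from $s_1$ that plays, spells $z$, skips the levels before $j$, and enters at level $j$. Define a second reward sequence $r'$, equal to $r$ at all stages $h\ge h_j$. At earlier stages of episodes $k\le K'$, it gives $-\frac12$ to each action that leads from a state on the route to a state off it. All its other centered rewards are zero.

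Run the learner on $r'$. By Definition 1, its policies at stages $h\ge h_j$ are the same as on $r$. Let $\beta_k$ be its probability of following the whole route in episode $k$, and put $\xi_k=\beta_kp_{k,z,j}\le p_{k,z,j}$.

*Step 1: the static guarantee.* Condition on $\mathcal F_k$. A trajectory that follows the route has expected value $W\mu_{k,j}p_{k,z,j}$. Any other trajectory loses at least $\frac12$ before stage $h_j$. At that stage it is in a gate, a bypass, an exit state or the sink. By Lemma 4 and (8), its expected value from there is at most $3W\epsilon\le\frac12$.

The learner's expected value on $r'$ is therefore at most $W\mu_{k,j}\xi_k$. The fixed policy that follows the route and exits has expected value $W\mu_{k,j}$. Since $\mathcal R(0)\le R$ applies to every realization of $r'$,
$$W\sum_{k\le K'}\mathbb E\big[(1-\xi_k)\mu_{k,j}\big]\le R. \tag{9}$$

*Step 2: the bias is hidden.* Let $Z_k$ consist of all $y_{k',j'}$ with $k'<k$, together with all biases of levels $j'>j$. We claim that $r'_1,\dots,r'_{k-1}$ are functions of $Z_k$.

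The rewards before stage $h_j$ are constants. The others are exit rewards, which are given by the variables $y$, and compensations at levels $j'>j$. Such a compensation is determined by a bias of level $j'$ and an exit probability at stage $h_{j'}$. By Definition 1, that probability is a function of rewards at stages at least $h_{j'}>h_j$ in earlier episodes. Induction on the episode proves the claim. In particular, $\xi_k$ is a $[0,1]$-valued function of $Z_k$.

The two laws of $Z_k$ given $\mu_{k,j}=3\epsilon$ and given $\mu_{k,j}=-\epsilon$ differ only in the variables $y_{k',j}$ of the current block. There are fewer than $L$ of these. Under each law they are i.i.d. and independent of the rest of $Z_k$. Each contributes Kullback–Leibler divergence at most $(4\epsilon)^2/(\frac14-\epsilon^2)\le72\epsilon^2$. By Pinsker's inequality and (8), the total variation distance is at most $6\epsilon\sqrt L\le\frac16$.

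*Step 3: conclusion.* Let $\xi_k^+$ and $\xi_k^-$ be the conditional means of $\xi_k$ under the positive and the negative bias. Step 2 gives $\xi_k^+\le\xi_k^-+\frac16$, so
$$\mathbb E\big[(1-\xi_k)\mu_{k,j}\big]=\frac\epsilon2\big(3(1-\xi_k^+)-(1-\xi_k^-)\big)\ge\epsilon\Big(\frac34-\xi_k^-\Big).$$
By (9) and (8), $\sum_k\xi_k^-\ge\frac34K'-R/(W\epsilon)\ge K'/2$. The lemma follows from $p_{k,z,j}\ge\xi_k$. ∎

**The compared policies.** Changing the actions at all levels in every block would cost too much path length. We instead use a fresh ladder in each block.

Divide the blocks into $m/q$ windows of $q$ consecutive blocks. Independently of the rewards, draw a uniform window and a uniform mask $\zeta\in\{0,1\}^b$. Let $e_1,\dots,e_q$ be a Gray code, that is, an enumeration of $\{0,1\}^b$ whose consecutive words differ in one bit. Assign ladder $e_i\oplus\zeta$ to the $i$-th block of the window. The compared policies act as follows.

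- They play during the window and rest outside it.
- In the $i$-th block of the window, every state at depth $l-1$ of the tree takes bit $l$ of $e_i\oplus\zeta$. The first address is also used before the window, and the last one after it.
- Inside a ladder they never change. They pass at every gate. They enter at level $j$ exactly when the bias of level $j$ is negative in the block assigned to that ladder.

Stage 1 changes at most twice, and each of the $q-1$ changes of address affects one stage. Hence $P_T\le4+2(q-1)\le P$.

**The regret.** In an episode $k$ in which it uses ladder $z$, the compared policy earns
$$W\epsilon\sum_{j=1}^np_{k,z,j}\,\mathbb 1\{\mu_{k,j}=-\epsilon\}.$$
Each pair of a block and a ladder is used with probability $1/m$, independently of the rewards. By Lemma 4, the learner earns zero in expectation. Lemma 5 therefore gives
$$\mathbb E[\text{D-Regret}(K)]=\frac{W\epsilon}{m}\sum_{z,j}\sum_{k\le K'}\frac12\,\mathbb E\big[p_{k,z,j}\mid\mu_{k,j}=-\epsilon\big]\ge\frac{qnW\epsilon L}{4}.$$
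Some realization attains this expectation, and it is a fixed reward sequence with fixed compared policies. Since $L\ge\frac12(36\epsilon)^{-2}$, we obtain $\mathcal R(P)\ge c_1H^2P/\epsilon$ for an absolute constant $c_1>0$. Substituting the value of $\epsilon$ proves the theorem with $c_0=c_1/24$. ∎

**Proof of Remark 3.** Between each selector and its gate, and between the selector and its bypass, insert $\tau$ states with a single successor and zero centered reward. Take $n=\lfloor H/(4(\tau+2))\rfloor\ge H/(8(\tau+2))$. A gate and all later stages then see only rewards located after that gate's selector. These are exactly the stages on which $r'$ was required to agree with $r$, so Lemmas 4 and 5 hold with the same proofs. The final bound is linear in $n$. ∎

### A.5 Proof of Corollary 1

Put $P_0=\min\{\bar P,H^2\}$, so that the claimed order is $P_0^{1/4}$.

**Lower bound.** The value $P_0$ satisfies the conditions of Theorem 2. Suppose that some $\rho\le P_0^{1/4}$ is achievable. Then $\mathcal R(0)\le R:=\rho\sqrt{H^3K}\le H^2\sqrt K\le K/72$. On the MDP of Theorem 2,
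$$\rho\sqrt{2H^3KP_0}\ge\mathcal R(P_0)\ge c_0\sqrt{H^3KP_0}\,\min\big\{\sqrt{P_0}/\rho,\ \sqrt H\big\}\ge c_0P_0^{1/4}\sqrt{H^3KP_0}.$$
Thus $\rho\ge c_0P_0^{1/4}/\sqrt2$.

**Upper bound.** Apply Theorem 1 with $R=P_0^{1/4}\sqrt{H^3K}$, and let $P\le\bar P$. If $\bar P\le H^2$, the first branch of the minimum is at most $\sqrt2\,\kappa P_0^{1/4}\sqrt{H^3K(1+P)}$. Otherwise $P_0^{1/4}=\sqrt H$, and the second branch equals $3\sqrt\kappa\,P_0^{1/4}\sqrt{H^3K(1+P)}$. ∎

### A.6 Proof of Theorem 3

Each of the $M$ weights doubles at most $J$ times. For the regret, assume that (4) holds for all base-learners. Let $v^c_k=V^{\pi_k^c}_{k,1}(s_1)$ and $\Gamma=\kappa H(1+P_T)$, with $\kappa$ computed for the largest pool. Put $\eta^*=\sqrt{\Gamma/(H^2K)}\ge\eta_0$, and define
$$D_i=\max_{0\le t\le K}\sum_{k\le t}(v^c_k-m^i_k).$$
If $\eta^*>\eta_M$, then $\eta^*>1/(4H)$ and $D_M\le HK\le4H\sqrt{\Gamma K}$. Otherwise let $i^*$ be the least index with $\eta_{i^*}\ge\eta^*$, so that $U_{i^*}\le4H\sqrt{\Gamma K}$. By (6),
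$$\sum_{k\in I}(v^c_k-v^i_k)\le U_i\quad\text{for every interval }I\text{ and every }i\ge i^*. \tag{10}$$

**The mixture at $i^*$.** We have $v^i_k-m^i_k=(1-\alpha_k^i)(v^i_k-m^{i-1}_k)$ for $i\ge1$. There are at most $J$ phases of constant weight with $\alpha^i<1$. Within each, every partial sum of $v^i_k-m_k^{i-1}$ is at most $U_i+H$. With (10), this gives
$$D_{i^*}\le U_{i^*}+J(U_{i^*}+H).$$
For $i^*=0$ the same bound follows directly from (10).

**The mixtures above $i^*$.** Fix $i>i^*$ and $t\ge1$. Let $\alpha=\alpha^i_t$, and let $t'<t$ be the last episode after which $\alpha^i$ doubled, with $t'=0$ if there is none. In every completed phase the accumulated lead was at least $U_i$. Therefore
$$\sum_{k\le t'}(m^i_k-m^{i-1}_k)\ge(\alpha-2^{-J})U_i.$$
On the current phase, (5) and (10) give
$$\sum_{t'<k\le t}(v^c_k-m^i_k)\le(1-\alpha)\sum_{t'<k\le t}(v^c_k-m^{i-1}_k)+\alpha U_i.$$
Writing $S_t=\sum_{k\le t}(v^c_k-m^{i-1}_k)$ and combining the two displays, we get
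$$\sum_{k\le t}(v^c_k-m^i_k)\le\alpha S_{t'}+(1-\alpha)S_t+2^{-J}U_i\le D_{i-1}+U_i/K.$$
Since $\sum_iU_i\le2U_M\le2HK$, it follows that $D_M\le D_{i^*}+2H$. In all cases, $D_M=\widetilde{\mathcal O}(\sqrt{H^3K(1+P_T)})$.

**The executed policies.** Let $i_k$ be the index drawn in episode $k$. The numbers $v^i_k\in[0,H]$ are determined by $r_k$ and the earlier episodes. Given these, $v^{i_k}_k$ has mean $m^M_k$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_{k=1}^K(m^M_k-v^{i_k}_k)\le H\sqrt{2K\log(1/\delta)}.$$
With known transitions, $v^{i_k}_k=V^{\pi_k}_{k,1}(s_1)$. With unknown transitions, Lemma 3 supplies (4) and bounds the sum of the differences by $\mathrm{Est}$. Neither event depends on the compared policies. ∎

## B Supporting Lemma

**Lemma 6** (see also [7, 1]). *Let $\nu_h$ and $\nu'_h$ be the laws of $(s_h,a_h)$ under policies $\pi$ and $\pi'$. Then $\|\nu_h-\nu'_h\|_1\le\sum_{i\le h}\|\pi_i-\pi'_i\|_{1,\infty}$.*

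*Proof.* Let $d_h$ and $d'_h$ be the laws of $s_h$, so that $d_1=d_1'$. The triangle inequality gives $\|\nu_h-\nu'_h\|_1\le\|d_h-d'_h\|_1+\|\pi_h-\pi'_h\|_{1,\infty}$. A transition kernel does not increase $\ell_1$ distance, so $\|d_{h+1}-d'_{h+1}\|_1\le\|\nu_h-\nu'_h\|_1$. Induction on $h$ completes the proof. ∎
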